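\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\Nit}{\mathcal{N}_{\mathrm{iter}}}
\newcommand{\Nrk}{\mathcal{N}_{\mathrm{rank}-1}}

\begin{document}
\title{\LARGE \bf A Short Proof of the $O(n^3)$ Time Complexity of a Quadratic Programming Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real-time applications need to know the cost of solving a quadratic program (QP) before its data arrive. Wu and Braatz certified this cost for an interior-point method for box-constrained QPs (Box-QPs) that stores an approximate copy of the iterate and maintains one inverse matrix by rank-1 updates. Up to the logarithmic accuracy factor, the method takes $O(\sqrt n)$ iterations, $O(n)$ rank-1 updates, and $O(n^3)$ operations. How much analysis does this certificate require? This article derives all of it from one inequality, by measuring every quantity in units of the \textit{stored copy} instead of the current iterate. The stored copy does not move during a step, so its relative errors change additively, and the triangle inequality counts the updates. The algorithm and its iteration count are unchanged. One of the two hypotheses on the parameters is no longer needed, and the bound on the rank-1 updates improves by a factor of more than six for the recommended parameters.
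\end{abstract}

\section{Introduction}
A model predictive controller has to solve a quadratic program (QP) within every sampling period. An execution time certificate for such a controller calls for an operation count that is \textit{data-independent}, that is, determined by the dimension $n$ and the optimality level $\epsilon$ alone.

For box-constrained QPs (Box-QPs), Wu and Braatz obtained such counts with feasible interior-point methods (IPMs). Their first algorithm \cite{wu2023direct} factorizes a matrix in every iteration and costs $O(n^{3.5})$ operations. Their second algorithm \cite[Alg.~2]{wu2025n3} builds the Newton matrix from a stored copy $(\tilde x,\tilde s)$ of the multipliers and slacks $(x,s)$, and refreshes an entry of the copy only when it has become inaccurate. The main result of \cite{wu2025n3}, consisting of its Theorems 1--3, gives explicit counts of the iterations and rank-1 updates of this algorithm, and a total cost of $O(n^3)$. These orders treat $\log(n/\epsilon)$ as a constant. This article follows that convention in its headings and displays the logarithm in its theorems.

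This article gives a shorter, self-contained proof of that result, for the same algorithm and for every admissible choice of its parameters.

\subsection{Related work}
Partial updating is due to Karmarkar \cite{karmarkar1984}. It was combined with path following for linear programming in \cite{vaidya1987,gonzaga1989}. The closest ancestors of the algorithm studied here are the primal-dual methods of Kojima, Mizuno, and Yoshise \cite{kojima1989} and of Monteiro and Adler \cite{monteiro1989}.

The proof in \cite{wu2025n3} measures one step on three scales. The step is first estimated after a rescaling by $\sqrt{\tilde s/\tilde x}$ and its reciprocal. That estimate is converted into bounds $\|\Delta x/x\|,\|\Delta s/s\|\le\eta$ relative to the current iterate, and the hypothesis $\eta<1$ gives positivity. These bounds are converted in turn into bounds on the increments of $\log x$ and $\log s$, which are summed between consecutive refresh times of each coordinate. The short treatment of the robust IPM by Lee and Vempala, which concerns a faster algorithm for linear programming, passes through the same three scales \cite[Lemmas 6, 15, and 18]{lee2021}.

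Each tool used below has precedents. Squaring the Newton equation and discarding the term $\Delta x^\top\Delta s\ge0$ is classical \cite{kojima1989,monteiro1989}. Charging updates to a total discrepancy is also classical, with the discrepancy measured by logarithms; see \cite{anstreicher1992}. Cohen, Lee, and Song \cite{cohen2019} bound steps relative to approximate vectors as well as current ones, and amortize batched updates with a weighted potential of relative errors. For exact Newton steps, positivity is often obtained by a sign argument, as in \cite{mehlhorn2016}. The observation of this article is that, in units of the stored copy, these tools fit together with no conversion between them.

\subsection{Contributions}
The contributions of this article are to
\begin{itemize}
\item[1)] deduce both counts from one inequality (Lemma~\ref{lem_move}), with no square-root rescaling, no bound on $\Delta x/x$ or $\Delta s/s$, no logarithmic increments, and no lists of refresh times;
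\item[2)] remove the hypothesis $\eta<1$, on which both the positivity proof and the counting proof of \cite{wu2025n3} rely;
\item[3)] replace the bound of \cite[Thm.~2]{wu2025n3},
\begin{equation}\label{eqn_old}
\Nrk\le\left\lceil\frac{4\eta(\Nit-1)\sqrt n}{(1-\eta)\log(1+\delta)}\right\rceil,
\end{equation}
by the smaller bound $2\eta(\Nit-1)\sqrt n/\delta$, with the same constants $\eta,\delta$ and the same iteration count $\Nit$.
\end{itemize}

\subsection{Notation}
The symbol $e$ stands for an all-ones vector and $\|\cdot\|$ for the Euclidean norm. The product $x\odot s$, the quotient $x/s$, and inequalities between vectors are taken entry by entry. The $i$th column of a matrix $M$ is $M_{\cdot,i}$, and $\Omega=[I,-I]\in\rr^{n\times2n}$.

\section{Problem Formulation}
The problem to be solved is the Box-QP
\begin{equation}\label{eqn_box}
\min_{z\in\rr^n}\ \tfrac12z^\top Hz+z^\top h\quad\mathrm{s.t.}\ -e\le z\le e,
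\end{equation}
with $H=H^\top\succeq0$. Soft-constrained strictly convex QPs, Lasso problems, and support vector machines are reduced to this form in \cite{wu2025n3}.

If $h=0$, then $z=0$ is optimal, so assume $h\ne0$. Fix $\alpha\in(0,1)$, let $\lambda=\alpha/\sqrt{2n}$, and scale the data to
\[
(\hat H,\hat h)=\frac{2\lambda}{\|h\|_\infty}(H,h).
\]
The scaled objective $f(z)=\frac12z^\top\hat Hz+z^\top\hat h$ has the same minimizers over the box. As in \cite{wu2025n3}, the optimality level $\epsilon$ refers to the scaled problem.

\section{Preliminary: Feasible IPM Framework}
A triple $(z,x,s)\in\rr^n\times\rr^{2n}\times\rr^{2n}$ is \textit{strictly feasible} if $(x,s)>0$ and
\begin{equation}\label{eqn_feas}
\hat Hz+\hat h+\Omega x=0,\qquad \Omega^\top z+s=e.
\end{equation}
Then $z$ lies in the box, and the duality gap $x^\top s$ bounds its suboptimality. Indeed, any $z'$ in the box has $s'=e-\Omega^\top z'\ge0$, and convexity gives
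\[
f(z)-f(z')\le-x^\top\Omega^\top(z-z')=x^\top(s-s')\le x^\top s.
\]
The algorithm drives a parameter $\tau>0$ to zero while maintaining \eqref{eqn_feas} and the neighborhood condition
\begin{equation}\label{eqn_cen}
(x,s)>0,\qquad\|x\odot s-\tau e\|\le\alpha\tau.
\end{equation}

\subsection{Cost-free initialization strategy}
The initial point, taken from \cite{wu2023direct,wu2025n3}, is
\begin{equation}\label{eqn_init}
z=0,\quad x=e-\tfrac12\Omega^\top\hat h,\quad s=e,\quad\tau=1.
\end{equation}
It satisfies \eqref{eqn_feas} because $\Omega e=0$ and $\Omega\Omega^\top=2I$. It satisfies \eqref{eqn_cen} because each of the $2n$ entries of $x$ is within $\lambda=\alpha/\sqrt{2n}$ of $1$.

\subsection{Choice of parameters}
For an approximation parameter $\delta>0$, the constants of \cite{wu2025n3} are
\begin{gather*}
\sigma=\sqrt2\,\delta(1+\delta)^2\alpha\sqrt{\frac{1+\alpha}{1-\alpha}}+\frac{(1+\delta)^2\alpha^2}{2(1-\alpha)},\\
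\beta=\frac{\alpha-\sigma}{1+\alpha/\sqrt{2n}},\qquad
\eta=\frac{(1+\delta)^3\alpha}{1-\alpha}.
\end{gather*}
The only assumption made on them in this article is
\begin{equation}\label{eqn_assume}
\sigma<\alpha,
\end{equation}
which is the condition $\beta>0$ of \cite{wu2025n3}.\footnote{The values $\alpha=0.3$, $\delta=0.15$ recommended in \cite{wu2025n3} give $\sigma\approx0.1997$ and $\eta\approx0.6518$. The values $\alpha=0.5$, $\delta=0.05$ give $\sigma\approx0.343$ and $\eta\approx1.158$, so they are allowed here but not there. The constant $\eta$ is written $\mu$ in \cite[Thm.~1]{wu2025n3}.} Since $\sigma\ge\delta\alpha$, it forces $\delta<1$. Every iteration multiplies $\tau$ by
\begin{equation}\label{eqn_q}
q\triangleq1-\frac{\beta}{\sqrt{2n}}=\frac{\sqrt{2n}+\sigma}{\sqrt{2n}+\alpha}\in(0,1).
\end{equation}
We take $0<\epsilon<2n+\alpha\sqrt{2n}$. A larger $\epsilon$ requires no iteration, since the initial gap is $2n$.

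\section{$O(n^3)$ Feasible IPM Algorithm}
\subsection{Approximated Newton step}
The stored copy $(\tilde x,\tilde s)$ starts equal to $(x,s)$. Each iteration first enforces
\begin{equation}\label{eqn_band}
\frac{x_j}{\tilde x_j},\ \frac{s_j}{\tilde s_j}\in\left[\frac1{1+\delta},\,1+\delta\right],\quad j=1,\dots,2n,
\end{equation}
by overwriting every stored entry that violates \eqref{eqn_band} with its current value. One such overwrite is called a \textit{refresh}. With $r=\tau e-x\odot s$, the step is then defined by
\begin{subequations}\label{eqn_newton}
\begin{align}
\hat H\Delta z+\Omega\Delta x&=0,\label{eqn_newton_a}\\
\Omega^\top\Delta z+\Delta s&=0,\label{eqn_newton_b}\\
\tilde s\odot\Delta x+\tilde x\odot\Delta s&=r.\label{eqn_newton_c}
\end{align}
\end{subequations}
By \eqref{eqn_newton_a} and \eqref{eqn_newton_b}, the step preserves \eqref{eqn_feas} and satisfies
\begin{equation}\label{eqn_mono}
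\Delta x^\top\Delta s=\Delta z^\top\hat H\Delta z\ge0.
\end{equation}

For $i=1,\dots,n$, let $d_i=\tilde x_i/\tilde s_i+\tilde x_{n+i}/\tilde s_{n+i}$. When $(\tilde x,\tilde s)>0$, the matrix $\hat H+\diag(d)$ is positive definite; call its inverse $M$. Elimination shows that \eqref{eqn_newton} has the unique solution
\begin{equation}\label{eqn_solve}
\begin{gathered}
\Delta z=-M\Omega(r/\tilde s),\qquad\Delta s=-\Omega^\top\Delta z,\\
\Delta x=(r-\tilde x\odot\Delta s)/\tilde s.
\end{gathered}
\end{equation}
A refresh affects a single $d_i$. When $d_i$ changes by $t$, the Sherman--Morrison formula restores $M$ by the rank-1 update
\begin{equation}\label{eqn_SM}
M\leftarrow M-\frac{t}{1+tM_{i,i}}M_{\cdot,i}M_{\cdot,i}^\top.
\end{equation}
The denominator is positive, being the ratio of the determinants of two positive definite matrices.

\subsection{$O(\sqrt n)$ iteration complexity}
The first result is \cite[Thm.~1]{wu2025n3} without the hypothesis $\eta<1$.

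\begin{theorem}\label{thm_iter}
Assume \eqref{eqn_assume}, \eqref{eqn_cen}, and \eqref{eqn_band}, and let $(\Delta z,\Delta x,\Delta s)$ solve \eqref{eqn_newton}. Then $x^+=x+\Delta x$, $s^+=s+\Delta s$, and $\tau^+=q\tau$ satisfy
\begin{equation}\label{eqn_next}
(x^+,s^+)>0,\qquad\|x^+\odot s^+-\tau^+e\|\le\alpha\tau^+.
\end{equation}
Consequently, all iterates generated from \eqref{eqn_init} are strictly feasible, and a run of exactly
\begin{equation}\label{eqn_Niter}
\Nit=\left\lceil\frac{\log\left(\frac{2n+\alpha\sqrt{2n}}{\epsilon}\right)}{-\log\left(1-\frac{\beta}{\sqrt{2n}}\right)}\right\rceil
\end{equation}
iterations ends with $x^\top s\le\epsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_iter}.
\end{proof}

\begin{remark}
The proof also applies to $\delta=0$, which is the exact Newton step. It thus gives \cite[Cor.~1]{wu2025n3}, with the range $\alpha<1/2$ enlarged to $\alpha<2/3$.
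\end{remark}

\subsection{$O(n)$ number of rank-1 updates}
Let $I^k$ be the set of those $i\in\{1,\dots,n\}$ for which at least one of $\tilde x_i,\tilde x_{n+i},\tilde s_i,\tilde s_{n+i}$ is refreshed in iteration $k$. Each $i\in I^k$ costs one update \eqref{eqn_SM}.

\begin{theorem}\label{thm_rank}
Under \eqref{eqn_assume}, the run in Theorem~\ref{thm_iter} satisfies
\begin{equation}\label{eqn_new}
\Nrk\triangleq\sum_{k=1}^{\Nit}|I^k|\le\frac{2\eta(\Nit-1)\sqrt n}{\delta}.
\end{equation}
In particular, \eqref{eqn_old} holds whenever $\eta<1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_rank}.
\end{proof}

\subsection{Algorithm implementation}
Algorithm~\ref{alg} collects the steps above. It is \cite[Alg.~2]{wu2025n3} written in the stacked variables $x$ and $s$.

\begin{algorithm}[t]
\caption{The feasible IPM of \cite{wu2025n3} for Box-QP \eqref{eqn_box}}\label{alg}
\textbf{Input}: $(H,h)$, $\epsilon$, and $\alpha,\delta$ satisfying \eqref{eqn_assume}.
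\vspace*{.1cm}\hrule\vspace*{.1cm}
\textbf{if} $h=0$, \textbf{return} $z=0$;\\
Set $(z,x,s,\tau)$ by \eqref{eqn_init} and $(\tilde x,\tilde s)\leftarrow(x,s)$;\\
Form $d$ and $M=(\hat H+\diag(d))^{-1}$;\\
\textbf{for} $k=1,\dots,\Nit$
\begin{enumerate}
\item Refresh the stored entries that violate \eqref{eqn_band};
\item For each $i\in I^k$, recompute $d_i$ and apply \eqref{eqn_SM};
\item Evaluate \eqref{eqn_solve};
\item $(z,x,s)\leftarrow(z,x,s)+(\Delta z,\Delta x,\Delta s)$;
\item $\tau\leftarrow q\tau$;
\end{enumerate}
\textbf{end}\\
\textbf{return} $z$;
\end{algorithm}

\begin{theorem}\label{thm_time}
Fix $\alpha,\delta$ satisfying \eqref{eqn_assume}, and let $\Lambda=\log\big((2n+\alpha\sqrt{2n})/\epsilon\big)$. Algorithm~\ref{alg} returns a feasible point with duality gap at most $\epsilon$ in $O(n^3(1+\Lambda))$ arithmetic operations. The implied constant depends only on $\alpha$ and $\delta$.
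\end{theorem}
\begin{proof}
The output is correct by Theorem~\ref{thm_iter}. Since $-\log q\ge1-q=(\alpha-\sigma)/(\sqrt{2n}+\alpha)$, we have $\Nit-1=O(\sqrt n\Lambda)$, and Theorem~\ref{thm_rank} gives $\Nrk=O(n\Lambda)$. The initial inverse costs $O(n^3)$. Each rank-1 update costs $O(n^2)$, as does the remaining work of each iteration. Adding these costs gives the claim.
\end{proof}

\begin{remark}\label{rem_reading}
Theorem~\ref{thm_time} is \cite[Thm.~3]{wu2025n3} with the logarithm displayed. Two stronger readings of the statements in \cite{wu2025n3} are false, as Appendix~\ref{app_reading} shows.
\begin{itemize}
\item[i)] The factor $\Lambda$ cannot be dropped. Once $\Lambda$ exceeds a constant, the number of rank-1 updates has order $n\Lambda$ on every input with $h\ne0$.
\item[ii)] The count $\Nit$ is exact as the length of the run. It need not be the first iteration with $x^\top s\le\epsilon$, although the appendix of \cite{wu2025n3} suggests this. The two differ by at most a constant depending on $\alpha$ and $\delta$.
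\end{itemize}
\end{remark}

\section{Numerical Comparison of the Bounds}
Apart from rounding, the ratio of the bound \eqref{eqn_old} to the bound \eqref{eqn_new} is $2\delta/((1-\eta)\log(1+\delta))$, which is about $6.16$ for $\alpha=0.3$ and $\delta=0.15$. The aircraft control example of \cite{wu2025n3} has $n=40$ and $\epsilon=10^{-6}$, so that $\Nit=1672$. There \eqref{eqn_old} allows about $5.7\times10^5$ rank-1 updates, and \eqref{eqn_new} allows about $9.2\times10^4$.\footnote{The figure $11060$ reported for this example in \cite{wu2025n3} is not the value of \eqref{eqn_old}. It is the value obtained when $\log(1+\delta)$ is placed in the numerator.}

\section{Conclusion}
This article proves the execution time certificate of Wu and Braatz from a single estimate of the step, measured in units of the stored copy. Its weighted Euclidean length controls the distance from the central path, and its $\ell_1$ length pays for the rank-1 updates. The step is never compared with the current iterate, so the hypothesis $\eta<1$ and the factor $1/(1-\eta)$ do not arise.

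\appendices
\section{Proof of Theorem~\ref{thm_iter}}\label{app_iter}
For each coordinate $j=1,\dots,2n$, define
\begin{gather*}
a=\frac{x_j}{\tilde x_j}-1,\qquad b=\frac{s_j}{\tilde s_j}-1,\qquad w=\frac{\tilde x_j\tilde s_j}{\tau},\\
u=\frac{\Delta x_j}{\tilde x_j},\qquad v=\frac{\Delta s_j}{\tilde s_j},\qquad\ell=|u|+|v|.
\end{gather*}
The index $j$ is suppressed on these six scalars, and $\sum$ denotes the sum over $j$. By \eqref{eqn_cen} and \eqref{eqn_band}, we have $|a|,|b|\le\delta$ and
\[
w_-\triangleq\frac{1-\alpha}{(1+\delta)^2}\le w\le(1+\alpha)(1+\delta)^2\triangleq w_+.
\]
After division by $\tau$, \eqref{eqn_mono} reads $\sum wuv\ge0$, and \eqref{eqn_newton_c} reads
\begin{equation}\label{eqn_unit}
w(u+v)=r_j/\tau=1-w(1+a)(1+b).
\end{equation}

\begin{lemma}\label{lem_move}
Under \eqref{eqn_cen} and \eqref{eqn_band}, $\sum w\ell^2\le2\alpha^2/w_-$.
\end{lemma}
\begin{proof}
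We have $\ell^2\le2(u^2+v^2)=2(u+v)^2-4uv$. Using $\sum wuv\ge0$, then \eqref{eqn_unit}, then $\|r\|\le\alpha\tau$,
\[
\sum w\ell^2\le2\sum w(u+v)^2=2\sum\frac{(r_j/\tau)^2}{w}\le\frac{2\alpha^2}{w_-}.\qedhere
\]
\end{proof}

\textbf{(1) Proof of \eqref{eqn_next}:} In stored units the new coordinates are
\begin{equation}\label{eqn_add}
x_j^+/\tilde x_j=1+a+u,\qquad s_j^+/\tilde s_j=1+b+v.
\end{equation}
Taking their product and their sum, and substituting \eqref{eqn_unit}, gives
\begin{align}
x_j^+s_j^+/\tau&=1+w(av+bu+uv),\label{eqn_prod}\\
x_j^+/\tilde x_j+s_j^+/\tilde s_j&=1-ab+1/w.\label{eqn_sum}
\end{align}
Now $|av+bu+uv|\le\delta\ell+\ell^2/4$. Hence \eqref{eqn_prod}, the inequality $\|\cdot\|\le\|\cdot\|_1$, and Lemma~\ref{lem_move} yield
\begin{equation}\label{eqn_sigma}
\begin{aligned}
\left\|\frac{x^+\odot s^+}{\tau}-e\right\|
&\le\delta\sqrt{w_+\textstyle\sum w\ell^2}+\tfrac14\textstyle\sum w\ell^2\\
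&\le\delta\alpha\sqrt{\frac{2w_+}{w_-}}+\frac{\alpha^2}{2w_-}=\sigma.
\end{aligned}
\end{equation}
The two numbers in \eqref{eqn_add} therefore have a positive product, because $\sigma<1$. By \eqref{eqn_sum} they have a positive sum, because $|ab|\le\delta^2<1$. So both are positive. Finally, by \eqref{eqn_sigma} and \eqref{eqn_q},
\[
\|x^+\odot s^+-q\tau e\|\le\big(\sigma+\sqrt{2n}(1-q)\big)\tau=\alpha q\tau.
\]

\textbf{(2) Proof of the iteration count:} The initial point satisfies \eqref{eqn_feas} and \eqref{eqn_cen}, and the refreshes enforce \eqref{eqn_band} before every step. By induction, \eqref{eqn_feas} and \eqref{eqn_cen} hold after $k$ iterations, with $\tau=q^k$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eqn_gap}
|x^\top s-2nq^k|\le\alpha\sqrt{2n}\,q^k.
\end{equation}
Since $\Nit$ is the least $k$ with $(2n+\alpha\sqrt{2n})q^k\le\epsilon$, the run ends with $x^\top s\le\epsilon$. \qed

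\section{Proof of Theorem~\ref{thm_rank}}\label{app_rank}
Follow the total error of the stored copy,
\[
\Phi=\sum\big(|a|+|b|\big)=\|x/\tilde x-e\|_1+\|s/\tilde s-e\|_1,
\]
through the run. It starts at zero and is never negative.

A Newton step leaves $(\tilde x,\tilde s)$ fixed, so by \eqref{eqn_add} it replaces $(a,b)$ with $(a+u,b+v)$. Lemma~\ref{lem_move} applies to every step by Theorem~\ref{thm_iter}. Hence a step raises $\Phi$ by at most
\[
\sum\ell\le\sqrt{\frac{2n}{w_-}\sum w\ell^2}\le\frac{2\alpha\sqrt n}{w_-}=\frac{2\eta\sqrt n}{1+\delta}.
\]
A refresh resets to zero one error $a$ or $b$ that lies outside $[-\frac{\delta}{1+\delta},\delta]$, and changes no other. Hence it lowers $\Phi$ by more than $\delta/(1+\delta)$.

At most $\Nit-1$ steps precede the last refresh. The number of refreshes is therefore at most $2\eta(\Nit-1)\sqrt n/\delta$. Each refresh causes at most one rank-1 update, which proves \eqref{eqn_new}. If $\eta<1$, then \eqref{eqn_old} follows from $0<(1-\eta)\log(1+\delta)\le\delta$. \qed

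\section{Proof of Remark~\ref{rem_reading}}\label{app_reading}
Theorems~\ref{thm_iter}--\ref{thm_time} do not depend on this appendix. By \eqref{eqn_q}, $-\log q=\Theta(1/\sqrt n)$, where constants may depend on $\alpha$ and $\delta$.

\textbf{(1) Proof of i):} Let $K=O(\sqrt n)$ be the least integer with $q^K<w_-/w_+$. At every Newton step, $\tilde x_i\tilde s_i\in[w_-\tau,w_+\tau]$. For two steps $K$ iterations apart, these intervals are disjoint. So every $i\in\{1,\dots,n\}$ belongs to one of $I^{k+1},\dots,I^{k+K}$ whenever $1\le k\le\Nit-K$. Thus
\[
\Nrk\ge n\left\lfloor(\Nit-1)/K\right\rfloor.
\]
As $\Nit\ge\Lambda/(-\log q)$, the right side has order $n\Lambda$ once $\Lambda$ exceeds a constant. Theorem~\ref{thm_rank} gives the matching upper bound.

\textbf{(2) Proof of ii):} The iterates do not depend on $\epsilon$. Let $g_k$ be the gap after $k\ge1$ iterations. Summing \eqref{eqn_prod} over $j$ and using the Cauchy--Schwarz inequality and Lemma~\ref{lem_move} gives
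\[
\frac{g_k}{q^{k-1}}-2n\le\sqrt{2n}\,\delta\alpha\sqrt{\frac{2w_+}{w_-}}+\frac{\alpha^2}{2w_-}<\sqrt{2n}\,\sigma.
\]
By \eqref{eqn_q}, this means $g_k<(2n+\alpha\sqrt{2n})q^k$. The choice $\epsilon=g_k$ therefore gives $\Nit>k$, although the level $\epsilon$ is reached after $k$ iterations.

Conversely, if $g_k\le\epsilon$, then \eqref{eqn_gap} and the definition of $\Nit$ give
\[
(2n-\alpha\sqrt{2n})q^k\le\epsilon<(2n+\alpha\sqrt{2n})q^{\Nit-1}.
\]
Hence
\[
\Nit-k<1+\frac{1}{-\log q}\log\frac{\sqrt{2n}+\alpha}{\sqrt{2n}-\alpha}=O(1),
\]
as claimed. \qed

\end{document}
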